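# Graph based Gaussian processes retain the sampling density on all closed surfaces except flat tori

Claude

*Autonomous unpublished manuscript*

**Abstract.** The graph Laplacian based Gaussian process (GL-GP) of Dunson, Wu and Wu uses a kernel normalization that removes the sampling density from the limiting operator. We ask whether the density also disappears from the prior, in the sense of equivalence of Gaussian measures. Because the eigenvectors are scaled in $\ell^2$, the answer depends on the quantum variance of the Laplace eigenfunctions. We prove that flat tori are the only closed surfaces having an eigenbasis for which all densities give equivalent priors. On every other surface, a generic Hölder density gives a prior that is singular with respect to the heat kernel prior. If the surface has conjugate points or negative curvature, there are Hölder densities for which the Kullback–Leibler divergence grows at least as a power of the truncation level. This rests on a power lower bound for the quantum variance that holds for every eigenbasis and uses no arithmetic structure. On a negatively curved surface with simple length spectrum, any two distinct smooth densities give mutually singular priors.

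## 1. Introduction

Consider regression with inputs on an unknown surface $M\subset\mathbb R^D$ and conditionally independent responses
$$y_j\sim N\big(f(x_j),\sigma^2_{noise}\big).\tag{1}$$
A natural prior for $f$ is the Gaussian process (GP) whose covariance is the heat kernel of $M$ [4]. Since $M$ is unknown, Dunson, Wu and Wu [10] build a covariance from the leading eigenpairs of a graph Laplacian (GL) on the inputs. The inputs are drawn from a density $p$, which reflects how the data were collected and is unrelated to the geometry. The GL is normalized as in [7], so that its limit does not involve $p$.

The density can still affect the prior. For example, take a round sphere, let $z$ be the cosine of the polar angle, and sample with density proportional to $1+3z^2$. With the usual spherical harmonics, the limiting prior variance at the poles is asymptotically $4/5$ of the heat kernel value at small diffusion times. The cause is the $\ell^2$ scaling of the eigenvectors, which divides the variance of the $i$th mode by $\int p\phi_i^2$. If these factors approached one quickly, the density would be immaterial, since even a complete sample path could not identify it. We therefore ask: *on which surfaces do all sampling densities give equivalent GL-GP priors?*

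There is related work in three areas. Convergence of the GL eigenpairs and of the heat semigroup is studied in [11, 5, 6]. Equivalence of GP measures and its role in prediction are treated in [22, 18, 19]. The fluctuations of $\int p\phi_i^2$ are the subject of quantum ergodicity [8, 21]. On chaotic surfaces, the sum of the first $K$ squared fluctuations is predicted to have order $K^{1/2}$ [12], and results of this precision are known for Hecke eigenforms [20, 27]. For general metrics, Zelditch [26] obtained lower bounds from closed geodesics. On a surface, one nondegenerate closed geodesic yields $\log K$. We know of no earlier power lower bound for general negatively curved surfaces. The closest rigidity theorems assume a completely integrable Laplacian with bounded eigenfunctions [23], or a pointwise counting function that is exactly constant [25].

In this article, we show that equivalence for all densities is possible only on flat tori (Theorem 1). No dynamical or nondegeneracy assumption is made. The main step is a power lower bound on the quantum variance of Hölder observables (Theorem 2), obtained from the interference of geodesics that cross at small angles. We also treat smooth densities (Theorems 3 and 4).

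## 2. Graph based Gaussian processes on surfaces

### 2.1. The GL-GP covariance and its limit

**Assumption 1.** $M$ is a smooth, closed, connected Riemannian surface, isometrically embedded in $\mathbb R^D$ and scaled to have area one. A *density* is a positive continuous function $p$ with $\int p\,dV=1$. The inputs $x_1,\dots,x_n$, labeled or not, are i.i.d. from $p\,dV$.

Let $0=\lambda_0<\lambda_1\le\cdots$ be the eigenvalues of $-\Delta$ and put $\omega_i=\sqrt{\lambda_i}$. An *eigenbasis* is a real orthonormal basis $\{\phi_i\}$ of corresponding eigenfunctions.

We recall the construction in [10, Section 2.2]. Set
$$k_\epsilon(x,x')=e^{-\|x-x'\|^2/4\epsilon^2},\qquad q_\epsilon(x)=\sum_jk_\epsilon(x,x_j),\qquad W_{jl}=\frac{k_\epsilon(x_j,x_l)}{q_\epsilon(x_j)q_\epsilon(x_l)},$$
and let $D$ be diagonal with $D_{jj}=\sum_lW_{jl}$. Let $(\hat\lambda_i,\tilde v_i)$ be the eigenpairs of $(I-D^{-1}W)/\epsilon^2$ in increasing order, with $\|\tilde v_i\|_{\ell^2}=1$. The GL-GP covariance matrix is
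$$\mathsf H_{\epsilon,K,t}=n\sum_{i<K}e^{-\hat\lambda_it}\,\tilde v_i\tilde v_i^\top .\tag{2}$$
Define
$$w_i(p)=\int_Mp\,\phi_i^2\,dV,\qquad \mathsf C^p_{K,t}(x,x')=\sum_{i<K}\frac{e^{-\lambda_it}}{w_i(p)}\,\phi_i(x)\phi_i(x').\tag{3}$$

**Proposition 1.** *Under Assumption 1, suppose the eigenvalues are simple, and fix $K$ and $t>0$. Almost surely,*
$$\lim_{\epsilon\to0}\lim_{n\to\infty}\frac1{n^2}\sum_{j,l}\big|\mathsf H_{\epsilon,K,t}(j,l)-\mathsf C^p_{K,t}(x_j,x_l)\big|^2=0 .$$

For smooth $p$, entrywise convergence follows from [11, Theorem 2]. The extension to continuous $p$ is in Appendix A.

Write $\mathsf C^p_t=\mathsf C^p_{\infty,t}$, and let $\Pi^p_{K,t}$ and $\Pi^p_t$ be the centered Gaussian measures on $C(M)$ with these covariances. In particular, $\Pi^1_t$ is the heat kernel prior.

**Remark 1.** For a generic metric the eigenvalues are simple [24], and (3) involves no choice. When eigenvalues repeat, we define the priors by (3) after fixing an eigenbasis.

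**Remark 2.** For its manifold theory, [10, Section 4.2] rescales the eigenvectors with a density estimate, which removes the factors $w_i$. Our results concern (2), the version proposed there for general domains and used in the applications. They measure the difference between the two versions.

### 2.2. Equivalence of the priors

For continuous $a$ with $\int a\,dV=0$, define the quantum variance sum
$$\mathsf S_K(a)=\sum_{i<K}\Big(\int_Ma\,\phi_i^2\,dV\Big)^2,\qquad K\le\infty .$$
We have $\min p\le w_i(p)\le\max p$. By the local Weyl law [15], the Cesàro means of $w_i(p)$ tend to one.

**Proposition 2.** *Let $p,q$ be densities. The priors $\Pi^p_t$ and $\Pi^q_t$ are equivalent if $\mathsf S_\infty(p-q)<\infty$, and mutually singular otherwise. Uniformly in $K$ and $t$,*
$$\mathrm{KL}\big(\Pi^p_{K,t}\,\|\,\Pi^q_{K,t}\big)\asymp\mathsf S_K(p-q).$$
*If $(A,s)\neq(1,t)$, then $\Pi^p_t$ is singular with respect to the centered GP with covariance $A\,\mathsf C^q_s$.*

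*Proof.* The coordinates $\langle f,\phi_i\rangle$ are independent under both measures, with variance ratios $r_i=Ae^{(t-s)\lambda_i}w_i(p)/w_i(q)$. By Kakutani's theorem [17], the measures are equivalent if $\sum(r_i-1)^2<\infty$ and singular otherwise. Convergence forces $s=t$ and $Aw_i(p)-w_i(q)\to0$. Taking Cesàro means gives $A=1$. In that case $(r_i-1)^2$ and $r_i^{-1}-1+\log r_i$ are both comparable to $(w_i(p)-w_i(q))^2$. ∎

**Remark 3.** Singularity can be detected from the labels in (1). Given a dense sequence of inputs, averages of nearby labels recover the continuous function $f$ almost surely. Singular priors therefore give singular laws for the label sequence, and the ratio of their marginal likelihoods tends to zero or infinity.

## 3. Examples

### 3.1. GL-GP on a flat torus

A *trigonometric basis* consists of $1$ and the functions $\sqrt2\cos(2\pi k\cdot x+\vartheta_k)$ and $\sqrt2\sin(2\pi k\cdot x+\vartheta_k)$. Here $k$ runs over the nonzero vectors of the dual lattice up to sign, and the phases are arbitrary. For a generic lattice, every eigenbasis has this form up to signs. The squares of these functions are $1\pm\cos(4\pi k\cdot x+2\vartheta_k)$, so Bessel's inequality gives
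$$\mathsf S_\infty(a)\le\|a\|_2^2 .\tag{4}$$

### 3.2. GL-GP on a round sphere

Let $p=1+b(3z^2-1)/2$ with $-1<b<2$. For the usual real spherical harmonics,
$$w_{\ell m}(p)=1+b\,\frac{\ell(\ell+1)-3m^2}{(2\ell-1)(2\ell+3)} .$$
If $b\ne0$, then $\mathsf S_K(p-1)$ has order $K$. Only $m=0$ contributes at a pole $x$, so $\mathsf C_t^p(x,x)/\mathsf C_t^1(x,x)\to(1+b/4)^{-1}$ as $t\to0$. The example in the introduction is $b=1$.

The sphere also shows why the basis is fixed before the density. For any $p$, the form $\phi\mapsto\int(p-1)\phi^2$ has trace zero on each eigenspace. Hence some eigenbasis depending on $p$ makes every $w_i(p)$ equal to one.

## 4. Theory of the dependence on the sampling density

### 4.1. Agreement to leading order

Two weaker forms of agreement with the heat kernel reduce to familiar properties of eigenfunctions.

**Proposition 3.** *Let $p$ be a density.*

*(a) In $L^2(M\times M)$, $\|\mathsf C^p_t-\mathsf C^1_t\|/\|\mathsf C^1_t\|\to0$ as $t\to0$ if and only if $\mathsf S_K(p-1)=o(K)$.*

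*(b) Kriging with $\mathsf C^p_t$ is uniformly asymptotically optimal under $\Pi^1_t$, in the sense of [18, Theorem 3.8], if and only if $w_i(p)\to1$.*

*Proof.* The squared ratio in (a) is the mean of $(w_i^{-1}-1)^2$ with weights $e^{-2\lambda_it}$. Summation by parts gives sufficiency. Taking $t=1/\lambda_K$ and using Weyl's law gives necessity.

The criterion in [18] is that the Cameron–Martin norms be equivalent and that $(\mathsf C_t^1)^{-1/2}\mathsf C^p_t(\mathsf C_t^1)^{-1/2}$ be a compact perturbation of a positive multiple of the identity. This operator is diagonal with entries $1/w_i$. Thus the criterion says that $w_i$ converges, and the limit can only be one. ∎

Condition (a) holds for every $p$ when the geodesic flow is ergodic [8], in particular in negative curvature. Condition (b) for every $p$ is quantum unique ergodicity in position space, which is conjectured in negative curvature [21].

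### 4.2. Classification of surfaces

For $0<\alpha<1$, let $\mathcal P^\alpha$ be the set of $\alpha$-Hölder densities with the $C^\alpha$ topology. It is a Baire space. The following theorem answers our question. It is deduced from Theorems 2 and 3 in Appendix B.

**Theorem 1.** *Let $M$ be as in Assumption 1.*

*(a) If $M$ is a flat torus with a trigonometric basis, then $\Pi^p_t$ is equivalent to $\Pi^1_t$ for every density $p$ and every $t>0$.*

*(b) If $M$ is not a flat torus, there is $\alpha>0$ with the following property. For every eigenbasis and every density $q$, a residual set of $p\in\mathcal P^\alpha$ satisfies $\Pi^p_t\perp\Pi^q_t$ for all $t>0$.*

Part (b) applies to every smooth closed surface in $\mathbb R^3$, since such a surface has a point of positive curvature. By Proposition 2, changing the diffusion time or the amplitude cannot restore equivalence.

### 4.3. Growth of the divergence

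**Theorem 2.** *Suppose that some geodesic of $M$ has a pair of conjugate points, or that $M$ has negative curvature. There are $\alpha,c>0$, depending only on $M$, such that the following holds for every eigenbasis. If $\zeta_j$ are independent standard normal variables and*
$$a=\sum_{j\ge1}\omega_j^{-1-2\alpha}\zeta_j\phi_j ,$$
*then almost surely $a\in C^\alpha(M)$ and $\mathsf S_K(a)\ge cK^\alpha$ for all large $K$.*

By Proposition 2, there are then Hölder densities arbitrarily close to the uniform one for which $\mathrm{KL}(\Pi^p_{K,t}\|\Pi^1_{K,t})$ grows at least as $K^\alpha$. The first hypothesis holds for every metric on the sphere or the projective plane. By Hopf's theorem [14], it also holds for every nonflat metric on the torus or the Klein bottle.

The proof is in Appendix C, and the idea is as follows. Two waves of frequency $\omega$ that cross at angle $\theta$ produce fringes in $\phi^2$ of frequency about $\theta\omega$. In two dimensions the wave vector of a fringe determines the two directions, so different fringes cannot cancel. Under either hypothesis, many such crossings are unavoidable. For a positive proportion of eigenfunctions, $\phi^2-1$ then has squared norm at least $\theta$, up to logarithms, at frequencies $O(\theta\omega)$. Only $O(\theta^2\omega^2)$ modes are available to carry this norm.

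### 4.4. Smooth densities

A metric is *bumpy* if all closed geodesics, including iterates, are nondegenerate. This property is generic [1].

**Theorem 3.** *Suppose that either*

*(a) $M$ has no conjugate points and is not a flat torus, or*

*(b) the metric is bumpy.*

*There is a complex Borel measure $\kappa$ on $M$, not a multiple of $dV$, with the following property. If $p$ is a smooth density and $\int(p-1)\,d\kappa\ne0$, then $\Pi^p_t\perp\Pi^1_t$ for every eigenbasis and every $t>0$.*

The condition holds on an open dense set of smooth densities. Here the eigenbasis may depend on $p$.

We say that $M$ has *simple length spectrum* if closed geodesics of equal length coincide up to reversal.

**Theorem 4.** *Suppose $M$ has negative curvature and simple length spectrum. For any distinct smooth densities $p,q$, there is $c>0$ such that $\mathsf S_K(p-q)\ge c\log K$ for all large $K$. In particular, $\Pi^p_t\perp\Pi^q_t$.*

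On these surfaces one sample path distinguishes any two smooth densities, although the covariances agree to leading order by Proposition 3. Both theorems are proved in Appendix D. Theorem 3(b) and Theorem 4 are applications of the closed geodesic method of [13, 26].

## 5. Discussion

The dependence on $p$ is easy to remove. If the eigenvectors are scaled so that $\sum_jD_{jj}v_i(j)^2=\sum_jD_{jj}$, the argument of Appendix A shows that $\sum_{i<K}e^{-\hat\lambda_it}v_iv_i^\top$ converges to the truncated heat kernel. This scaling does not require the dimension of $M$.

Our results concern limits in which $K$ grows after $n$, and they do not imply a slower posterior contraction rate. The exponent in Theorem 2 is small, and we have not tried to optimize it. We have not settled the case of smooth densities on surfaces that have both conjugate points and degenerate closed geodesics. The classification also remains open in dimension three and higher, where a fringe no longer determines the directions that produce it.

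## Appendix A. Proof of Proposition 1

Put $G_\epsilon=k_\epsilon/(4\pi\epsilon^2)$ and $r_\epsilon(x)=p(x)/\int G_\epsilon(x,y)p(y)\,dV(y)$. Then $r_\epsilon\to1$ uniformly. The population version of $D^{-1}W$ is
$$T_\epsilon f(x)=\frac{\int G_\epsilon(x,y)f(y)r_\epsilon(y)\,dV(y)}{\int G_\epsilon(x,y)r_\epsilon(y)\,dV(y)} .$$
The operator $(I-T_\epsilon)/\epsilon^2$ has Rayleigh quotient $\mathcal E^p/\mathcal M^p$, where
$$\mathcal E^p(f)=\frac1{2\epsilon^2}\iint G_\epsilon(x,y)(f(x)-f(y))^2r_\epsilon(x)r_\epsilon(y),\qquad \mathcal M^p(f)=\iint G_\epsilon(x,y)f(x)^2r_\epsilon(x)r_\epsilon(y).$$
Uniformly in $f$, we have $\mathcal E^p=(1+o(1))\mathcal E^1$ and $\mathcal M^p(f)=(1+o(1))\|f\|_2^2$.

For $p=1$, the eigenpairs converge to $(\lambda_i,\pm\phi_i)$ by [11, Proposition 1]. By the min-max principle, the eigenvalues for $p$ converge as well. Let $\psi_i$ be the $\mathcal M^p$-orthonormal eigenfunctions, and suppose $\pm\psi_l\to\phi_l$ in $L^2$ for $l<i$. Then $\psi_i$ is asymptotically orthogonal to the first $i$ eigenfunctions of the problem for $p=1$, and its Rayleigh quotient for that problem tends to $\lambda_i$. Since $\lambda_i<\lambda_{i+1}$, it follows that $\pm\psi_i\to\phi_i$ in $L^2$.

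Now fix a small $\epsilon$. Almost surely, the empirical measures converge to $p\,dV$ in the norm dual to $C^1(M)$. The kernel is smooth, so the empirical versions of $T_\epsilon$ converge to $T_\epsilon$ in operator norm on $C^1(M)$. Their eigenpairs with nonzero eigenvalue restrict to those of $D^{-1}W$. Hence, for $i<K$, the eigenvalues converge and
$$\max_j\Big|\pm\sqrt n\,\tilde v_i(j)-\psi_i(x_j)\Big(\int p\psi_i^2\,dV\Big)^{-1/2}\Big|\to0 .$$
The inner limit in the proposition is therefore a squared distance in $L^2(p\,dV\otimes p\,dV)$. It tends to zero with $\epsilon$ by the preceding paragraph. ∎

## Appendix B. Proof of Theorem 1

Part (a) follows from (4) and Proposition 2.

For (b), apply Theorem 2 if $M$ has conjugate points, and Theorem 3(a) otherwise. In both cases we obtain $\alpha>0$ and a mean-zero $a\in C^\alpha$ with $\mathsf S_\infty(a)=\infty$. Each set $\{p\in\mathcal P^\alpha:\mathsf S_\infty(p-q)\le m\}$ is closed, because $\mathsf S_\infty$ is a supremum of continuous functions. If $p$ is in this set, the triangle inequality in $\ell^2$ gives $\mathsf S_\infty(p+sa-q)=\infty$ for every $s\neq0$. So the set has empty interior. The union over $m\in\mathbb N$ is meagre, and Proposition 2 completes the proof. ∎

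## Appendix C. Proof of Theorem 2

In this section, the constants $c,C$ and the integer $N$ depend only on $M$ and may change from line to line. Let $\pi:S^*M\to M$ be the projection and $G_s$ the geodesic flow. We write $d$ both for the distance on $M$ and for the Sasaki distance on $S^*M$. Let $P_R$ be the orthogonal projection onto the eigenfunctions with $0<\omega_j\le R$.

We write $\phi=\phi_i$ and $h=1/\omega_i$, and use the semiclassical calculus of [28, Chapters 4 and 14]. In a chart, $\mathrm{Op}$ denotes the left quantization. Remainders in this calculus are controlled by finitely many derivatives of the symbols. We need the following standard facts.

**Lemma 1** ([15, 8, 28]). *For $R\ge1$, uniformly in $x$, we have $\sum_{\omega_j\le R}\phi_j(x)^2=R^2/4\pi+O(R)$. In particular, $\|\phi\|_\infty\le Ch^{-1/2}$. There is a probability measure $\mu=\mu_i$ on $S^*M$ such that*
$$|\langle\mathrm{Op}(g)\phi,\phi\rangle-\mu(g)|\le Ch^{1/2}\|g\|_{C^N}\tag{5}$$
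*for symbols $g$ supported in a fixed compact set, and for functions $g$ on $M$. For $g\in C^\infty(S^*M)$,*
$$|\mu(g\circ G_s)-\mu(g)|\le Ce^{C|s|}h^{1/2}\|g\|_{C^N}.\tag{6}$$
*As $\Lambda\to\infty$, the average of $\mu_i$ over $\Lambda\le\omega_i\le2\Lambda$ converges weakly to normalized Liouville measure.*

One obtains $\mu$ by projecting the anti-Wick measure of $\phi$ radially onto $S^*M$. To get (6), note that commutators with $\Delta$ have expectation zero in $\phi$, apply (5), and integrate along the flow.

Let $\theta>0$ be small, put $\delta=\theta^5$, and let $0<r\le\delta^2$. Define
$$\mathcal Q=\{(\rho,\rho'):\ d(\pi\rho,\pi\rho')\le r,\ \ \delta/4\le d(\rho,\rho')\le4\theta\}.$$
The next lemma shows that mass on $\mathcal Q$ produces low frequency oscillations of $\phi^2$. Steps 1 and 2 of its proof are a quantitative form of the wave front criterion for products [16, Section 8.2]. Step 3 uses the observation behind Zygmund's theorem [29]: two points of a circle are determined by their sum when it is nonzero.

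**Lemma 2.** *There are $C_0$ and $N_0$ such that, if $h\le\delta^{N_0}$ and $R=C_0\theta/h$, then*
$$r^{-2}(\mu\otimes\mu)(\mathcal Q)\le C\big(\|P_R\phi^2\|_2^2+r\delta^{-N_0}+h^{1/2}r^{-N_0}\big).$$

*Proof.* By a finite covering, it suffices to count pairs whose base points lie in $\{\psi=1\}$, where $\psi$ is a fixed real cutoff in an isothermal chart with metric $\nu(x)^2|dx|^2$. Extend $\nu$ to a smooth positive function on $\mathbb R^2$ that is constant near infinity. Let $v=\psi_0\phi$, where $\psi_0$ is a real cutoff equal to one near $\operatorname{supp}\psi$. Put $\mathcal L=-h^2(\partial_1^2+\partial_2^2)-\nu^2$. Then $\|\mathcal Lv\|_2\le Ch$, and $\mathcal Lv=0$ near $\operatorname{supp}\psi$.

Let $\delta'$ be a small constant multiple of $\delta$. Choose equally spaced unit vectors $\mathbf e_j$ with angular spacing between $\delta'/2$ and $\delta'$. Choose symbols $0\le\chi_j(\xi)\le1$, with derivatives of order $m$ bounded by $C_m\delta^{-m}$, such that:

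- $\chi_j$ is supported in a fixed annulus, within angle $2\delta'$ of $\mathbf e_j$;
- $\chi_j=1$ when $\xi$ is within angle $\delta'$ of $\mathbf e_j$ and $\min\nu\le|\xi|\le\max\nu$.

Set $u_j=\psi\,\chi_j(hD)v$. Call $(j,l)$ *admissible* if the angle between $\mathbf e_j$ and $\mathbf e_l$ lies in $[20\delta',C\theta]$. Since $r\le\delta^2$, every pair that we must count has $\chi_j(\xi)\chi_l(\xi')=1$ for some admissible $(j,l)$. There are $O(\delta^{-2})$ admissible pairs, so errors can be summed over them by increasing $N$.

*Step 1.* We claim that if $k\in\mathbb R^2$ makes an angle at least $4\delta'$ with the line $\mathbf e_j^\perp$, then
$$\Big|\int e^{-ik\cdot x}|u_j|^2dx\Big|\le C\delta^{-N}(1+|k|)^{-4}.\tag{7}$$
This is trivial for $|k|\le1$. It holds for $|k|\ge C/h$ because $\psi$ is smooth and the Fourier transform of $|\chi_j(hD)v|^2$ is bounded and supported in a ball of radius $C/2h$.

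Suppose $1\le|k|\le C/h$. Put $\mathcal W(g)=\langle e^{-ik\cdot x}\mathrm{Op}(g)v,v\rangle$ for symbols $g$ supported in
$$\mathcal S=\{(x,\xi):\ x\in\operatorname{supp}\psi,\ \ \xi\in\operatorname{supp}\chi_j,\ \ \xi-hk\in\operatorname{supp}\chi_j\}.$$
The integral in (7) is $\langle e^{-ik\cdot x}\chi_j(hD-hk)\psi^2\chi_j(hD)v,v\rangle$. By the composition formula it equals $\mathcal W(g)+O(h^4\delta^{-N})$ for such a symbol $g$, each derivative of which is bounded by a power of $\delta^{-1}$.

On $\mathcal S$, the vector $\xi+(\xi-hk)$ has length at least $c$ and lies within angle $2\delta'$ of $\mathbf e_j$. Thus $z(\xi)=k\cdot(2\xi-hk)/|k|$ satisfies $|z|\ge c\delta$ there. From $\mathcal Le^{-ik\cdot x}=e^{-ik\cdot x}(\mathcal L-h|k|z(hD))$ we get
$$[\mathcal L,e^{-ik\cdot x}\mathrm{Op}(g/z)]=h\,e^{-ik\cdot x}\mathrm{Op}(g'-|k|g)+O(h^5\delta^{-N}).$$
Here $g'$ is a finite combination of derivatives of $g/z$. Its coefficients are bounded with all their derivatives, since $h|k|\le C$. In particular, $g'$ is again supported in $\mathcal S$ with polynomial bounds in $\delta^{-1}$.

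The expectation of the commutator in $v$ is $O(h^5\delta^{-N})$, because $\mathcal L$ is symmetric and $\mathcal Lv$ vanishes near $\operatorname{supp}\psi$. Hence $\mathcal W(g)=|k|^{-1}\mathcal W(g')+O(h^4\delta^{-N})$. Four iterations and the bound $h\le C/|k|$ give (7).

*Step 2.* Let $\varphi_r=r^{-2}\varphi(\cdot/r)$ be a smooth nonnegative mollifier with $\varphi_r(x-x')\ge cr^{-2}$ whenever $d(x,x')\le r$. If $(j,l)$ is admissible, then every $k$ satisfies (7) for at least one of $j$ and $l$. The Fourier transform for the other index is bounded by $C$. Since $|1-\hat\varphi(rk)|\le Cr|k|$, Plancherel's theorem gives
$$\|u_j\bar u_l\|_2^2=\iint\varphi_r(x-x')|u_j(x)|^2|u_l(x')|^2\,dx\,dx'+O(r\delta^{-N}).$$
Apply (5) in each variable. With $g_j=\nu^{-2}\psi^2\chi_j^2$, the double integral equals
$$\iint\varphi_r(\pi\rho-\pi\rho')\,g_j(\rho)g_l(\rho')\,d\mu\,d\mu+O(h^{1/2}r^{-N}).$$
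Therefore the part of $r^{-2}(\mu\otimes\mu)(\mathcal Q)$ under consideration is at most
$$C\sum_{(j,l)\ \mathrm{admissible}}\|u_j\bar u_l\|_2^2+Cr\delta^{-N}+Ch^{1/2}r^{-N}.\tag{8}$$

*Step 3.* For admissible $(j,l)$, put
$$g_{jl}(x,\xi,\xi')=\psi(x)^2\big(\chi_j(\xi)\chi_l(-\xi')+\chi_j(\xi')\chi_l(-\xi)\big).$$
If $0<|\eta|<2\nu(x)$, the only unordered pair of vectors of length $\nu(x)$ with sum $\eta$ is
$$\xi_\pm=\eta/2\pm\sqrt{\nu^2-|\eta|^2/4}\;\eta^\perp/|\eta| .$$
Define $b_{jl}(x,\eta)=g_{jl}(x,\xi_+,\xi_-)$ for these $\eta$, and $b_{jl}=0$ otherwise. By admissibility, $b_{jl}$ is smooth and supported in $c\delta\le|\eta|\le C\theta$. Its derivatives are bounded by powers of $\delta^{-1}$, and $\sum_{j,l}b_{jl}^2\le C$. We claim that
$$\|\mathrm{Op}(b_{jl})v^2-2u_j\bar u_l\|_2\le Ch^{1/2}\delta^{-N}.\tag{9}$$

Write
$$B[g](x)=(2\pi h)^{-4}\iint e^{ix\cdot(\xi+\xi')/h}g(x,\xi,\xi')\,\hat v(\xi/h)\,\hat v(\xi'/h)\,d\xi\,d\xi' .$$
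Since $v$ is real, the difference in (9) is $B[g]$ with $g=b_{jl}(x,\xi+\xi')-g_{jl}(x,\xi,\xi')$. We may cut $g$ off to a fixed large ball in $\xi$ and in $\xi'$, because $v$ is $O(h^\infty)$ at higher frequencies. By construction, $g$ vanishes when $|\xi|=|\xi'|=\nu(x)$. Taylor's formula in $|\xi|$ and $|\xi'|$ gives
$$g=(|\xi|^2-\nu^2)g_1+(|\xi'|^2-\nu^2)g_2 .$$
The symbols $g_1,g_2$ are supported in a fixed compact set over $\operatorname{supp}\psi$ and have polynomial bounds in $\delta^{-1}$.

Expand $g_1=\chi(\xi')\sum_mg_{1,m}(x,\xi)e^{im\cdot\xi'}$ in a Fourier series, with a fixed cutoff $\chi$ and a fixed lattice of frequencies $m$. The first term contributes
$$\sum_m\mathrm{Op}\big((|\xi|^2-\nu^2)g_{1,m}\big)v\cdot\big(\chi(hD)v\big)(\,\cdot+hm).$$
The first factor has $L^2$ norm at most $Ch\|g_{1,m}\|_{C^N}$, since $\|\mathcal Lv\|_2\le Ch$. The second has supremum at most $Ch^{-1/2}$ by Lemma 1. Summing over $m$, and treating $g_2$ symmetrically, proves (9).

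*Step 4.* Write $\phi^2=1+P_R\phi^2+\phi_>$, and recall that $v^2=\psi_0^2\phi^2$. The constant term contributes $O(h\delta^{-N})$ to $\mathrm{Op}(b_{jl})v^2$, since $b_{jl}(x,0)=0$.

For $\phi_>$, use the calculus with parameter $\tilde h=h/\theta$. The symbols $b_{jl}(x,\theta\eta)$ are supported in a fixed compact set. Choose $F\in C_c^\infty(\mathbb R)$ with $F(|\eta|^2/\nu^2)=1$ near that set. Then
$$\|\mathrm{Op}(b_{jl})\psi_0^2\,(1-F(-\tilde h^2\Delta))\|\le C\tilde h\delta^{-N}.$$
If $C_0$ is large, $F(-\tilde h^2\Delta)\phi_>=0$. Also $\|\phi_>\|_2\le\|\phi^2\|_2\le Ch^{-1/2}$. So $\phi_>$ contributes $O(h^{1/2}\delta^{-N})$.

Finally, $\sum\mathrm{Op}(b_{jl})^*\mathrm{Op}(b_{jl})$ has norm at most $C+Ch^{1/2}\delta^{-N}$, which is bounded if $N_0$ is large. Hence
$$\sum_{j,l}\|\mathrm{Op}(b_{jl})v^2\|_2^2\le C\|P_R\phi^2\|_2^2+Ch\delta^{-N}.$$
Together with (8) and (9), this proves the lemma. ∎

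Next we show that small angle crossings cannot be avoided. Put $T=T_0\log(1/\theta)$. Call $\rho,\rho'\in S^*M$ *related* if there are $|s|,|s'|\le T$ such that either

(i) $d(G_s\rho,G_{s'}\rho')\le\delta$, or

(ii) $\pi G_s\rho=\pi G_{s'}\rho'$ and $d(G_s\rho,G_{s'}\rho')\le\theta$.

In negative curvature, the following count is in the spirit of the sparseness of simple geodesics [3].

**Lemma 3.** *Under either hypothesis of Theorem 2, there are $T_0$ and a nonempty open set $U\subset S^*M$ such that, for small $\theta$, every set $\mathcal A\subset U$ of pairwise unrelated points has at most $CT^2\theta^{-2}$ elements.*

*Proof.* We may assume that $\mathcal A$ is finite.

*Conjugate points.* Let $\gamma$ be a geodesic with two conjugate points at times in $(0,L)$. By Sturm's separation theorem, every nonzero solution of the scalar Jacobi equation along $\gamma$ takes both signs on $[0,L]$. Pull the metric back to Fermi coordinates $(s,y)$ along $\gamma$, and let $U$ be a small neighborhood of $\dot\gamma(0)$.

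The geodesic of $\rho\in U$ is a graph $y=Y(s;\sigma)$ over $[0,L]$, where $\sigma=(Y(0),Y'(0))$ lies in a small disc. For $\sigma\ne\sigma'$, the function $(Y(\cdot\,;\sigma)-Y(\cdot\,;\sigma'))/|\sigma-\sigma'|$ is uniformly close to a Jacobi field with initial data of norm one. These fields form a compact family. So if $U$ is small enough, the function takes both signs. The two geodesics then meet, at an angle at most $C|\sigma-\sigma'|$. If $\sigma=\sigma'$, they coincide. Hence the values of $\sigma$ on $\mathcal A$ are $c\theta$-separated, and $\#\mathcal A\le C\theta^{-2}$.

*Negative curvature.* Take $U=S^*M$. Lifting each point of $\mathcal A$ to the orientation cover, we may assume that $M$ is oriented. Choose finitely many transversals to the flow that meet every orbit segment of length two. Take each of them to consist of unit vectors based on a short geodesic arc and close to one of its unit normal fields. Divide the transversals into $O(\theta^{-2})$ cells of diameter $c_0\theta$, with $c_0$ small.

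For each integer $|m|\le T/4$, assign each $\rho\in\mathcal A$ to a cell met by $G_{[m-1,m+1]}\rho$. In each cell, mark the $\lceil T\rceil$ elements that cross the arc furthest to the right, or all elements if there are fewer. At most $CT^2\theta^{-2}$ elements are marked in total.

Suppose some $\rho\in\mathcal A$ is never marked. Then we can choose *distinct* points $\rho_m\in\mathcal A\setminus\{\rho\}$, for $|m|\le T/4$, such that $\rho_m$ shares the cell of $\rho$ at time $m$ and crosses the arc weakly to its right.

Lift the geodesic of $\rho$ to a geodesic $\gamma$ of the universal cover. Use Fermi coordinates along $\gamma$, with metric $J^2ds^2+dy^2$ and $y>0$ on the right. Along any unit speed geodesic,
$$\ddot y=(1-\dot y^2)J_y/J,\qquad\text{and}\qquad c\le \frac{J_y}{yJ}\le C\quad\text{for }0<|y|\le1.\tag{10}$$
The geodesic of $\rho_m$ has a lift that is a graph $y=Y_m(s)$ with $|Y_m|\le y_0/2$ on $[m-2,m+2]$, where $y_0=Cc_0\theta$. Moreover, $Y_m\ge0$ somewhere on this interval.

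Let $I_m$ be the maximal interval around $m$ on which this graph continues with $|Y_m|<y_0$. By (10) and interpolation, its slope on $I_m$ is at most $Cy_0$. Over $I_m\cap[-T/2,T/2]$, its time parameter is therefore $s+O(1)$, which lies in $[-T,T]$. If $c_0$ is small, a meeting of two of these pieces, or of one of them with $\gamma$, would give a relation of type (ii). So the pieces are pairwise disjoint and lie in $y>0$.

On $[-T/4,T/4]$, extend $Y_m$ continuously by the value $y_0$ outside $I_m$. At every $s$, the minimum of $Y_m(s)$ over $m$ is at most $y_0/2$, so it is attained by exactly one index. By connectedness this index does not depend on $s$. Thus a single $Y_m$ satisfies $0<Y_m<y_0$ on all of $[-T/4,T/4]$.

By (10), $\ddot y\ge cy$ along this geodesic. The maximum principle gives $Y_m\le Ce^{-cT}$ on $[-1,1]$, and interpolation gives the same bound for the slope. If $T_0$ is large, $\rho$ and $\rho_m$ satisfy (i), which is a contradiction. ∎

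Let $2m_0$ be the Liouville measure of $U$. The two lemmas give a bound for individual eigenfunctions.

**Lemma 4.** *There is $N_1$ such that, if $\theta$ is small, $h\le\theta^{N_1}$ and $\mu(U)\ge m_0$, then*
$$\|P_R\phi^2\|_2^2\ge\theta^{3/2},\qquad R=C_0\theta/h .$$

*Proof.* We may assume $\|P_R\phi^2\|_2\le1$. Take $r=\delta^{N_0+2}$. Each error $Ce^{CT}h^{1/2}r^{-N}$ below is $h^{1/2}$ times a fixed power of $\theta^{-1}$. We choose $N_1\ge5N_0$ so large that all these errors are $O(r^2\theta^3)$.

Let $n_0$ be the bound in Lemma 3, rounded up. Any list of $2n_0$ points of $U$ contains at least $n_0$ related pairs, since deleting one point from each such pair leaves an unrelated set. Sample the list independently from $\mu(\cdot\mid U)$ and take expectations. This gives
$$(\mu\otimes\mu)\{\text{related pairs}\}\ge\frac{m_0^2}{2n_0}\ge c\,\theta^2T^{-2}.\tag{11}$$

We first bound the pairs of type (i). Fix $\rho$. If $(\rho,\rho')$ satisfies (i), then for some integer $|m|\le T+1$, the point $\pi G_m\rho'$ lies within $C\delta$ of the curve $\pi G_{[-T-1,T+1]}\rho$. Let $0\le g\le1$ be a smooth function equal to one on this neighborhood, with $\int g\le CT\delta$ and $\|g\|_{C^N}\le C\delta^{-N}$. Then
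$$\int g\phi^2\le\int g+\|g\|_2\|P_R\phi^2\|_2+R^{-2}\|\Delta g\|_2\|\phi^2\|_2\le C(T\delta)^{1/2}.$$
Apply (5) and (6), sum over $m$, and integrate over $\rho$. The pairs of type (i) have measure at most $CT^{3/2}\theta^{5/2}$. By (11), the set $E$ of pairs satisfying (ii) but not (i) has measure at least $c\theta^2T^{-2}$.

Choose a smooth function $0\le H\le\mathbf 1_{\mathcal Q}$, with $\|H\|_{C^N}\le Cr^{-N}$, that equals one when $d(\pi\rho,\pi\rho')\le r/2$ and $\delta/2\le d(\rho,\rho')\le2\theta$. Let $(\rho,\rho')\in E$ cross at times $s,s'$. Then
$$H(G_{s+\tau}\rho,\ G_{s'+\tau+\tau'}\rho')=1\qquad\text{for }|\tau|\le cr/\theta,\ \ |\tau'|\le cr .$$
Integrate $H(G_s\rho,G_{s'}\rho')$ over $|s|,|s'|\le T+1$ and against $\mu\otimes\mu$. Using (6) in each variable, we obtain
$$c\,r^2\theta^{-1}(\mu\otimes\mu)(E)\le CT^2(\mu\otimes\mu)(\mathcal Q)+Cr^2\theta^3 .$$
Hence $r^{-2}(\mu\otimes\mu)(\mathcal Q)\ge c\theta T^{-4}$. Lemma 2 now gives $\|P_R\phi^2\|_2^2\ge c\theta T^{-4}$, which exceeds $\theta^{3/2}$ for small $\theta$. ∎

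**Proof of Theorem 2.** Let $\alpha=1/(16N_1)$. For large $\Lambda$, put
$$\theta=\Lambda^{-16\alpha},\qquad R=2C_0\theta\Lambda,\qquad K=\#\{i:\omega_i\le2\Lambda\}.$$
By Lemma 1, at least $c\Lambda^2$ indices with $\Lambda\le\omega_i\le2\Lambda$ satisfy $\mu_i(U)\ge m_0$. Lemma 4 applies to each of them, so
$$\sum_{i<K}\|P_R\phi_i^2\|_2^2\ge c\Lambda^2\theta^{3/2}\ge cR^2\Lambda^{8\alpha}.$$
Since $R\le\Lambda$,
$$\mathbb E\,\mathsf S_K(a)=\sum_{i<K}\sum_{j\ge1}\omega_j^{-2-4\alpha}\langle\phi_j,\phi_i^2\rangle^2\ge cR^{-4\alpha}\Lambda^{8\alpha}\ge c\Lambda^{4\alpha}.$$

The ratio $Q=\mathsf S_K(a)/\mathbb E\,\mathsf S_K(a)$ is a convex combination of independent $\chi^2_1$ variables. Thus $\mathbb Ee^{-\tau Q}\le(1+2\tau)^{-1/2}$. Markov's inequality with $\tau=1/(2u)$ gives $\mathbb P(Q\le u)\le\sqrt{eu}$.

Take $u=\Lambda^{-2\alpha}$ and let $\Lambda$ run through the powers of two. By the Borel–Cantelli lemma, almost surely $\mathsf S_K(a)\ge c\Lambda^{2\alpha}$ for all large such $\Lambda$. Since $K\asymp\Lambda^2$ and $\mathsf S_K$ is nondecreasing, $\mathsf S_K(a)\ge cK^\alpha$ for all large $K$.

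Finally, by Lemma 1, the Gaussian field $(-\Delta)^{3\alpha/4}a$ has bounded pointwise variance. It therefore lies almost surely in $L^m$ for every finite $m$. Sobolev embedding gives $a\in C^\alpha$. ∎

## Appendix D. Proofs of Theorem 3 and Theorem 4

In this section $a$ is smooth with mean zero, and $a_i=\int a\phi_i^2\,dV$. Note that $a_0=0$. Constants may depend on $a$. For Theorem 3, it suffices by Proposition 2 to construct $\kappa$, independent of the eigenbasis, such that $\mathsf S_\infty(a)<\infty$ implies $\int a\,d\kappa=0$.

**Proof of Theorem 3(a).** The universal cover $\tilde M$ is a plane. By Hopf's theorem [14], either $\chi(M)<0$ or $M$ is a flat Klein bottle. Let $\Gamma$ be the deck group. Let $\Gamma'=\Gamma\setminus\{1\}$ in the first case, and let $\Gamma'$ be the set of glide reflections in the second. Put
$$L_\gamma(x)=d(x,\gamma x),\qquad \ell=\min_{\gamma\in\Gamma',\,x\in\tilde M}L_\gamma(x)>0,\qquad Z_\gamma=\{L_\gamma=\ell\}.$$
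If $\gamma\in\Gamma'$ and $x\in Z_\gamma$, the geodesic through $x$ and $\gamma x$ is translated by $\gamma$. Otherwise, cutting the corner at $\gamma x$ would give a smaller displacement. So this whole geodesic lies in $Z_\gamma$.

Choose a smooth odd function $\psi\not\equiv0$, supported in $1\le|\tau|\le2$ and nonnegative for $\tau>0$. Set $\psi_s(\tau)=s^{-1}\psi((\tau-\ell)/s)$ and $\Psi(u)=\int\psi(\tau)\sin(u\tau)\,d\tau$. Define
$$I(s)=\sum_{i\ge1}a_i\int\psi_s(\tau)\frac{\sin\tau\omega_i}{\omega_i}\,d\tau=\sum_{i\ge1}a_i\frac{\cos\ell\omega_i}{\omega_i}\Psi(s\omega_i).$$
The function $\Psi$ is Schwartz and vanishes at zero. Summing Weyl's law over dyadic blocks gives $\sum_{i\ge1}\omega_i^{-2}|\Psi(s\omega_i)|\le C$. Hence $I(s)^2\le C\sum a_i^2|\Psi(s\omega_i)|$. By dominated convergence,
$$\mathsf S_\infty(a)<\infty\quad\Longrightarrow\quad I(s)\to0\ \text{ as }s\to0.\tag{12}$$

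We use the Hadamard parametrix [2]. For $\tau>0$, the kernel of $\sin(\tau\sqrt{-\Delta})/\sqrt{-\Delta}$ on $M$ is
$$\sum_{\gamma\in\Gamma}\Theta(x,\gamma y)\big(\tau^2-d(x,\gamma y)^2\big)_+^{-1/2}$$
plus a continuous function. Here $\Theta$ is smooth and positive. It equals $1/2\pi$ on the diagonal, and everywhere in the flat case.

When $y=x$, the terms with $\gamma\notin\Gamma'$ do not depend on $x$, so they integrate to zero against $a$. The continuous remainder contributes $o(1)$ to $I(s)$, because $\int\psi_s=0$. Therefore
$$I(s)=\int_MaF_s\,dV+o(1),\qquad F_s(x)=\sum_{\gamma\in\Gamma'}\Theta(x,\gamma x)\int\psi_s(\tau)\big(\tau^2-L_\gamma(x)^2\big)_+^{-1/2}d\tau .$$

Only $\tau>\ell$ contributes, so $F_s\ge0$. Also $F_s\ge cs^{-1/2}$ wherever $L_\gamma\le\ell+s$ for some $\gamma\in\Gamma'$. Since $L_\gamma$ is smooth and minimal on $Z_\gamma$, this region contains a tube of width $c\sqrt s$ around a geodesic arc. Thus $\int F_s\,dV\ge c$. Let $\kappa$ be a weak limit of $F_s\,dV/\int F_s\,dV$ along a sequence $s\to0$. By (12), $\mathsf S_\infty(a)<\infty$ implies $\int a\,d\kappa=0$.

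It remains to show that $\kappa\ne dV$. The functions $\sqrt sF_s$ are uniformly bounded and converge pointwise to a positive multiple of
$$F(x)=\sum_{\gamma\in\Gamma'}\Theta(x,\gamma x)\mathbf 1_{Z_\gamma}(x).$$
If $F=0$ almost everywhere, then $\kappa$ is supported on the closed null set $\{F>0\}$. Otherwise $\kappa$ is proportional to $F\,dV$. So we need only exclude that $F$ is almost everywhere a positive constant. Suppose that it is.

Let $X_\gamma(x)$ be the unit vector at $x$ pointing toward $\gamma x$. This is a smooth vector field whose flow preserves $Z_\gamma$. Hence $X_\gamma\mathbf 1_{Z_\gamma}=0$ as a distribution. By [16, Section 8.3], the wave front set of $\mathbf 1_{Z_\gamma}$ consists of covectors over $Z_\gamma$ that annihilate $X_\gamma$.

If $X_{\gamma'}(x)=\pm X_\gamma(x)$ at a point of $Z_\gamma\cap Z_{\gamma'}$, then $\gamma'x=\gamma^{\pm1}x$, so $\gamma'=\gamma^{\pm1}$. Note also that $Z_{\gamma^{-1}}=Z_\gamma$. After grouping $\gamma$ with $\gamma^{-1}$, the terms of the locally finite sum $F$ therefore have disjoint wave front sets. Their sum is smooth, so each term is smooth as a distribution. Each closed set $Z_\gamma$ is then either null or all of $\tilde M$. Since $F>0$, some $\gamma\in\Gamma'$ has constant displacement $\ell$.

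This is impossible for a glide reflection. If $\chi(M)<0$, every conjugate of $\gamma$ moves a given point by $\ell$. So there are finitely many conjugates, and the centralizer of $\gamma$ has finite index. But in such a surface group the centralizer of a nontrivial element is cyclic and has infinite index. This contradiction proves $\kappa\ne dV$. ∎

**Proof of Theorem 3(b).** A bumpy metric has at least one closed geodesic, and finitely many below any given length. Let $\ell$ be the length of one of them. Choose $\psi\in C_c^\infty(0,\infty)$ equal to one near $\ell$, with no other length in its support, and let $\hat\psi(u)=\int\psi(\tau)e^{-iu\tau}d\tau$.

The trace formula with a weight [9, 26] states that, as $\omega\to\infty$,
$$\sum_ia_i\hat\psi(\omega_i-\omega)=e^{i\ell\omega}\int a\,d\kappa_\ell+O(\omega^{-1}),\qquad \int a\,d\kappa_\ell=\sum_\gamma c_\gamma\int_{\gamma^\#}a\,ds .$$
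The last sum is over the oriented closed geodesics of length $\ell$, and $\gamma^\#$ is the underlying primitive geodesic. The coefficients $c_\gamma$ are nonzero and unchanged by reversal. Geometrically distinct closed geodesics meet in finite sets. Hence $\kappa_\ell$ is nonzero and singular with respect to $dV$.

Suppose $\int a\,d\kappa_\ell\neq0$. By Lemma 1, $\sum_i|\hat\psi(\omega_i-\omega)|\le C\omega$. The Cauchy–Schwarz inequality then gives, for large $\omega$,
$$\sum_ia_i^2\,|\hat\psi(\omega_i-\omega)|\ge c/\omega .$$
Integrate up to $\omega=\Lambda$. The indices with $\omega_i>2\Lambda$ contribute $O(1)$, since the $a_i$ are bounded and $\hat\psi$ is Schwartz. By Weyl's law,
$$\mathsf S_K(a)\ge c\log K\quad\text{for all large }K.\tag{13}$$
Taking $\kappa=\kappa_\ell$ proves the claim. ∎

**Proof of Theorem 4.** On a closed negatively curved surface, a smooth function that integrates to zero over every closed geodesic vanishes identically [13]. The nonorientable case follows by passing to the orientation cover. Thus $a=p-q$ has nonzero integral over some primitive closed geodesic $\gamma$, say of length $\ell$.

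Negative curvature implies that the metric is bumpy. Since the length spectrum is simple, $\int a\,d\kappa_\ell=2c_\gamma\int_\gamma a\,ds\neq0$. The theorem follows from (13) and Proposition 2. ∎
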